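# Sums of Independent Integer Random Variables: A Sharp Limit Theorem and Learning in Relative Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $S$ be a sum of $n$ independent random variables with values in $\{0,\dots,k-1\}$, and let $\sigma^2$ be its variance. Daskalakis, Diakonikolas, O'Donnell, Servedio and Tan showed that $S$ is within total variation distance $\widetilde O(k^3/\sigma^{1/3})$ of a scaled discretized normal plus an independent residue. They deduced that $S$ can be learned in total variation from $\mathrm{poly}(k/\epsilon)$ samples, a bound that Diakonikolas, Kane and Stewart later reduced to $\widetilde O(k/\epsilon^2)$.

We strengthen both results. We prove the limit theorem with error $O(k^2/\sigma)$ and show that this is optimal up to an absolute constant. We also give a polynomial-time algorithm that learns $S$ to Kullback–Leibler divergence $\epsilon$ from $\widetilde O(k/\epsilon)$ samples, independent of $n$. For $\epsilon\le 1/k$, we determine the sample complexity of this task to be $\Theta((k/\epsilon)\log(1/\epsilon))$. Both results come from the additive structure of the frequencies at which the characteristic function of $S$ can be large.

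## 1 Introduction

In density estimation, a learner sees independent draws from an unknown distribution $P$ and must describe a nearby distribution $H$. The model of Kearns et al. [KMR+94] measures the error by the Kullback–Leibler divergence
$$\mathrm{KL}(P\|H)=\sum_xP(x)\log\frac{P(x)}{H(x)}.$$
Much later work uses the total variation distance $d_{\mathrm{TV}}$ instead.

The first requirement is the stronger one. Divergence $\epsilon^2$ implies variation distance at most $\epsilon$, whereas a hypothesis that is very close in variation distance can have infinite divergence. This paper studies the stronger requirement for sums of independent integer random variables, and finds the exact rate in the limit theorem for these sums.

### 1.1 Learning $k$-SIIRVs.

We use the terminology of [DDO+13]. A *$k$-IRV* is a random variable with values in $\{0,\dots,k-1\}$. A *$k$-SIIRV* is a sum $S=X_1+\dots+X_n$ of independent $k$-IRVs, whose laws may all differ. We assume $k\ge2$ throughout.

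**The main learning result.** Running times refer to the word RAM with words of $O(\log(nk/\epsilon))$ bits.

**Theorem 1.1 (Main Learning Result).** *Let $0<\epsilon\le1/2$. Given samples from any $k$-SIIRV $S$, one can output a succinctly described distribution $H$ such that $\mathrm{KL}(S\|H)\le\epsilon$ with probability at least $9/10$. This can be done with either*

1. *$O\big((k/\epsilon)\log k\,\log(k/\epsilon)\big)$ samples and $\mathrm{poly}(k/\epsilon)$ time, or*
2. *$O\big((k/\epsilon)\log(k/\epsilon)\big)$ samples and $2^{O(k)}\mathrm{poly}(1/\epsilon)$ time.*

The second sample bound is optimal for small $\epsilon\le1/k$ (Proposition 1.4).

### 1.2 Earlier work and techniques.

Learning in total variation from a number of samples independent of $n$ was achieved for $k=2$ in [DDS12], and for all $k$ in [DDO+13]. The dependence on $\epsilon$ was improved in [DKT15].

The strongest results we know are those of Diakonikolas, Kane and Stewart [DKS16]. They reach variation distance $\epsilon$ with $O(k\log^2(k/\epsilon)/\epsilon^2)$ samples in time $\widetilde O(k^3/\epsilon^2)$. For $\epsilon\le1/\mathrm{poly}(k)$, they show that $\Theta(k\sqrt{\log(1/\epsilon)}/\epsilon^2)$ samples are necessary and sufficient.

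These guarantees give no bound on the divergence, and for squared Hellinger distance $\epsilon$ they give only $\widetilde O(k/\epsilon^2)$ samples. Generic selection from the covers of [DKS16] reaches squared Hellinger distance $\epsilon$ with $O((\log n+k\log^2(k/\epsilon))/\epsilon)$ samples, but in time exponential in $k$ and superpolynomial in $1/\epsilon$. In the other direction, Theorem 1.1(1) with accuracy $\epsilon^2$ recovers the sample bound of their efficient algorithm, though not its running time.

On the structural side, normal approximation in total variation requires aperiodicity assumptions (see [CGS11]). The theorem of [DDO+13] removes them by approximating $S$ with $cZ+Y$, where $Z$ is a discretized normal and $Y$ is an independent $c$-IRV. Its error is $O(\epsilon)$ once $\sigma^2\ge15k^{18}\epsilon^{-6}\log^2(1/\epsilon)$. Otherwise $S$ is essentially supported on $O(k^9/\epsilon^4)$ consecutive integers. Dolgopyat and Hafouta [DH20] give local expansions of every order without aperiodicity assumptions, but they treat $k$ as fixed and their constants depend on it.

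We show that variance of order $k^4/\epsilon^2$ is enough.

**Theorem 1.2 (Main Structural Result).** *Let $S$ be a $k$-SIIRV with mean $\mu$ and variance $\sigma^2>0$. There is an integer $1\le c\le k-1$ such that*
$$d_{\mathrm{TV}}(S,\,cZ+Y)=O(k^2/\sigma).$$
*Here $Y$ has the law of $S \bmod c$, and $Z$ is an independent discretized normal with parameters $\mu/c$ and $\sigma^2/c^2$.*

*Consequently, for $0<\epsilon\le1/2$, $S$ is $\epsilon$-close either to $cZ+Y$ or to a random variable supported on $O\big((k^2/\epsilon)\sqrt{\log(1/\epsilon)}\big)$ consecutive integers.*

Theorem 4.2 gives a pointwise version with an exponentially decaying error.

**The idea behind Theorem 1.2.** We choose $c$ at random, giving each step size its share of the variance. We then compare the characteristic function of $S$ with a sum of Gaussian peaks at the multiples of $1/c$. The analysis of a single peak is in the spirit of [DH20].

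The difficulty is that there may be about $k$ peaks, and adding their worst-case errors loses too much. The new ingredient, Lemma 3.1, says that when there are many peaks they lie near a subgroup, and nearly all the variance comes from steps that respect this subgroup. The error per peak then falls in inverse proportion to the number of peaks. The use of sumsets of level sets goes back to Halász [Hal77].

**The form of the hypotheses.** We show that $S$ is nearly dominated, point by point on a window, by a member of a convex family of dimension $\widetilde O(k)$. The family is one of at most $k-1$ explicit candidates. This refines the Fourier sparsity found in [DKS16], whose explicit frequency set has size $\widetilde O(k^2)$. Our hypothesis is a mixture of a fixed heavy-tailed law and of histograms whose cells are arithmetic progressions.

### 1.3 Discussion: Can the bounds be improved?

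Appendix A proves the following lower bounds.

**Proposition 1.3.** *There are absolute constants $k_0,C_0,c_0>0$ with the following property. For all $k\ge k_0$ and $\sigma_0\ge C_0k^2$, some $k$-SIIRV $S$ with $\sigma\in[\sigma_0,2\sigma_0]$ satisfies*
$$d_{\mathrm{TV}}(S,\,cZ+Y)\ge c_0k^2/\sigma$$
*for every $1\le c\le k-1$, every $c$-IRV $Y$, and every independent discretized normal $Z$ with any parameters.*

The support size in Theorem 1.2 is therefore also optimal for $k\ge k_0$ and small $\epsilon$. To see this, take $\sigma_0=c_0k^2/(4\epsilon)$. By the Berry–Esseen theorem, an interval carrying mass $1-\epsilon$ then has length $\Omega(\sigma\sqrt{\log(1/\epsilon)})$.

**Proposition 1.4.** *For every $k\ge2$ and every $\epsilon$ below an absolute constant, learning $k$-SIIRVs to squared Hellinger distance $\epsilon$ with probability $9/10$ requires $\Omega((k/\epsilon)\log(1/\epsilon))$ samples. The same holds for divergence $\epsilon$.*

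Two gaps remain. We do not know whether the factor $\log k$ in Theorem 1.1(1) can be removed in polynomial time. Nor do we know whether $\log(k/\epsilon)$ can be replaced by $\log(1/\epsilon)$ when $\epsilon=k^{-o(1)}$.

## 2 Definitions and Basic Tools

### 2.1 Definitions

All implied constants are absolute. Put $K=k-1$ and $[K]=\{1,\dots,K\}$. A *discretized normal* with parameters $m,\tau^2$ is a $\mathrm N(m,\tau^2)$ variable rounded to the nearest integer. The squared Hellinger distance is $h^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. It is subadditive over product measures and satisfies $d_{\mathrm{TV}}^2\le h^2\le\mathrm{KL}$.

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\mathbb T_c\subset\mathbb T$ be the set of multiples of $1/c$. Write $\|\theta\|$ for the distance from $\theta$ to $\mathbb Z$, and $e(\theta)=e^{2\pi i\theta}$. Let $P(x)=\Pr[S=x]$ and $\varphi(\theta)=\mathbf E\,e(\theta S)$. The mean, variance and characteristic function of $X_i$ are $\mu_i$, $\sigma_i^2$ and $\varphi_i$.

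**Definition 2.1.** Let $X_i'$ be an independent copy of $X_i$. For $d\in[K]$ put $w_{i,d}=\Pr[X_i-X_i'=d]$ and $w_d=\sum_iw_{i,d}$, so that $\sigma^2=\sum_dw_dd^2$. Define
$$\rho(\theta)=\Big(\sum_dw_d\|d\theta\|^2\Big)^{1/2},\qquad B(r)=\{\theta\in\mathbb T:\rho(\theta)\le r\}.$$
Define $\rho_i$ in the same way from the weights $w_{i,d}$.

We have $\rho^2=\sum_i\rho_i^2$ and $\rho_i^2\le1/8$. These functions are even and subadditive, and $\rho_i(\theta)\le\sigma_i\|\theta\|$. Moreover
$$\rho(\theta)\le\sigma\|\theta\|,\quad\text{with equality if }\|\theta\|\le 1/(2K).\tag{1}$$

Two points of $\mathbb T$ are *near* if their distance is at most $1/(2K)$. A set is *separated* if no two of its points are near. Any list of more than $2K$ points contains two that are near, and $\mathbb T_c$ is separated for $c\in[K]$. By (1),
$$\text{if }\theta\in B(r)\text{ is near }\theta'\in B(r'),\text{ then }\|\theta-\theta'\|\le(r+r')/\sigma.\tag{2}$$

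### 2.2 Basic estimates

The next two statements are proved in Appendix B. The first is a form of the sparsity bound in [DKS16, Lemma 2.3].

**Fact 2.2.** *For any nonnegative weights with $\sigma^2=\sum_dw_dd^2>0$, the set $B(r)$ has measure at most $4Kr/\sigma$. It contains at most $2K(1+2rM/\sigma)$ points of $\mathbb T_M$.*

**Lemma 2.3.** *We have $|\varphi_i(\theta)|\le e^{-8\rho_i(\theta)^2}$. For real $\lambda$ with $|\lambda|\le1/(3K)$,*
$$\big|\mathbf E[e^{\lambda(X_i-\mu_i)}e(\theta X_i)]\big|\le\exp\big(2\lambda^2\sigma_i^2-4\rho_i(\theta)^2\big).$$

We pass from level sets to Gaussian weights with the identity
$$e^{-a\rho(\theta)^2}=\int_0^\infty2ar\,e^{-ar^2}\,\mathbf 1[\theta\in B(r)]\,dr\qquad(a>0).\tag{3}$$
We also use Bernstein's inequality in the form
$$\Pr\big[|S-\mu|>\sigma\sqrt{2t}+Kt\big]\le2e^{-t}.\tag{4}$$

## 3 A useful dichotomy: few peaks or a subgroup

Assume $\sigma>0$. Let $\mathbf c$ be the random modulus with
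$$\Pr[\mathbf c=d]=w_dd^2/\sigma^2\qquad(d\in[K]).$$

**Lemma 3.1.** *Let $r>0$, let $N$ be the largest size of a separated subset of $B(r)$, and put $\beta=200rK^2/(N\sigma)$. If $\beta\le1$, there is an integer $q\ge1$ such that every point of $B(r)$ is near a point of $\mathbb T_q$, and $\Pr[q\nmid\mathbf c]\le\beta^2/2$.*

*Proof.* Put $m=3\lfloor2K/N\rfloor\ge3$ and $\tau=mr/\sigma$. Then $\tau\le0.03\beta/K$, so any two points within $7\tau$ are near. Let $V_j\subseteq B(jr)$ be the set of sums of $j$ elements of $B(r)$. These sets are symmetric and increase with $j$.

*Step 1: every point of $V_m$ is near a point of $V_{m-1}$.* Write the point as a sum of $m$ elements of $B(r)$, with partial sums $s_0=0,s_1,\dots,s_m$. Let $A\subseteq B(r)$ be separated of size $N$. The list of points $s_{3i}+a$, for $0\le i\le m/3$ and $a\in A$, has more than $2K$ entries. So two entries $s_{3i}+a$ and $s_{3j}+a'$ are near. Since $A$ is separated we have $i\ne j$, say $i<j$.

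Thus the block $s_{3j}-s_{3i}$, which has at least three terms, is near $a-a'\in V_2$. Replacing the block by $a-a'$ proves the claim.

*Step 2: for $m\le j\le2m$, every point $\theta\in V_j$ is near a point of $V_m$.* This is trivial for $j=m$. For $j>m$, Step 1 applied to the first $m$ terms shows that $\theta$ is near some $\theta'\in V_{j-1}$. By induction, $\theta'$ is near some $\theta''\in V_m$. By (2), $\|\theta-\theta''\|\le4\tau+3\tau$, so $\theta$ is near $\theta''$.

*Step 3: finding $q$.* Let $\{t_1,\dots,t_q\}$ be a maximal separated subset of $V_m$. By Step 2 and (2), every point of $V_{2m}$ is within $3\tau+2\tau$ of some $t_i$. It is therefore near $t_i$, and by (2) again it is within $3\tau$ of $t_i$.

Fix $\theta\in V_m$ and write $t_i+\theta=t_{i'}+\xi_i$ with real $|\xi_i|\le3\tau$. The map $i\mapsto i'$ is a permutation, since otherwise two of the $t_i$ would be within $6\tau$. Summing over $i$ gives $q\theta=\sum_i\xi_i$ in $\mathbb T$. Hence every point of $V_m\supseteq B(r)$ is within $3\tau$ of $\mathbb T_q$.

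*Step 4: bounding the weights.* The separated points $t_1,\dots,t_q$ are within $3\tau$ of distinct points of $\mathbb T_q$, so every point of $\mathbb T_q$ is accounted for. By (1), $\rho\le mr+3\tau\sigma=4mr$ on $\mathbb T_q$.

If $q\nmid d$, the average of $\|d\alpha\|^2\ge\sin^2(\pi d\alpha)/\pi^2$ over $\alpha\in\mathbb T_q$ is at least $1/(2\pi^2)>1/20$. Averaging $\rho^2$ over $\mathbb T_q$ therefore gives $\sum_{q\nmid d}w_d\le320m^2r^2$. Thus
$$\Pr[q\nmid\mathbf c]\le320K^2\tau^2\le\beta^2/2.\qquad\square$$

Call $\alpha\in\mathbb T$ *heavy* if $\Pr[\mathbf c\alpha\ne0]\le1/2$. For $c\in[K]$, let $\mathcal A_c$ be the set of points near a heavy element of $\mathbb T_c$. Put $L(\alpha)=\sum_dw_d\,d\,\|d\alpha\|$. By Cauchy–Schwarz,
$$L(\alpha)\le\sigma\rho(\alpha)\sqrt{\Pr[\mathbf c\alpha\ne0]}.\tag{5}$$
The number of peaks cancels in the following bounds.

**Corollary 3.2.** *For every $r>0$, with $|\cdot|$ denoting Lebesgue measure,*
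$$\mathbf E\,|B(r)\setminus\mathcal A_{\mathbf c}|\le\frac{800r^2K^2}{\sigma^2},\qquad\mathbf E\sum_{\alpha\in B(r)\cap\mathbb T_{\mathbf c}}L(\alpha)\le400r^2K^2.$$

*Proof.* With $N$ and $\beta$ as in Lemma 3.1, the claimed bounds are $4\beta Nr/\sigma$ and $2\beta N\sigma r$.

For every value of $\mathbf c$, the first quantity is at most $|B(r)|\le4Nr/\sigma$, by (2). The second is at most $N\sigma r$, by (5) and because $\mathbb T_{\mathbf c}$ is separated. This settles the case $\beta>1$.

If $\beta\le1$, take $q$ from Lemma 3.1. Every point of $\mathbb T_q$ is heavy. Consider a value $c$ divisible by $q$. Then $B(r)\subseteq\mathcal A_c$. Also, each $\alpha\in B(r)\cap\mathbb T_c$ is near a point of $\mathbb T_q\subseteq\mathbb T_c$ and so equals that point. By (5), $L(\alpha)\le\beta\sigma r$.

For such $c$ the two quantities are thus at most $0$ and $\beta N\sigma r$. The other values of $\mathbf c$ have total probability at most $\beta$. $\square$

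For learning we need one modulus that serves all of $B(r)$, even when $\sigma$ is well below $k^2$. The proof uses a maximal dissociated set, as in Chang [Cha02].

**Lemma 3.3.** *For every $r>0$ there is $c\in[K]$ such that every point of $B(r)$ is within $3r\log_2(2K)/\sigma$ of $\mathbb T_c$.*

*Proof.* Take a longest sequence $\theta_1,\dots,\theta_t\in B(r)$ such that no two of its $2^t$ subset sums are near. Then $t\le\log_2(2K)$. By maximality, each $\theta\in B(r)$ equals $\sum_ib_i\theta_i+\delta$ with $b_i\in\{-1,0,1\}$ and $|\delta|\le1/(2K)$. By (1), $\sigma|\delta|=\rho(\delta)\le(t+1)r$.

The distance from $\theta$ to $\mathbb T_c$ is $\|c\theta\|/c$, and $\mathbf E(\|\mathbf c\theta\|/\mathbf c)^2=\rho(\theta)^2/\sigma^2$. So some $c$ satisfies $\sum_i\|c\theta_i\|/c\le tr/\sigma$. For this $c$, every $\theta\in B(r)$ is within $(2t+1)r/\sigma$ of $\mathbb T_c$. $\square$

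## 4 Proof of the Structural Result

### 4.1 Intuition and preparatory work

Let $\gamma$ be the $\mathrm N(\mu,\sigma^2)$ density. If the position of $S$ were independent of its residue modulo $c$, then $P(x)$ would be close to
$$Q_c(x)=c\,\Pr[S\equiv x\bmod c]\;\gamma(x).$$
Fourier inversion bounds $|P-Q_c|$ uniformly, but summing a uniform bound over $x$ would cost a logarithm. We avoid this by tilting both sides exponentially.

Assume $\sigma\ge3K^2$ and fix $\lambda=\pm1/\sigma$. For $\alpha\in\mathbb T$ and $\delta\in\mathbb R$, write $z=\lambda+2\pi i\delta$ and define
$$F_\alpha(\delta)=\mathbf E\big[e(\alpha S)e^{z(S-\mu)}\big],\qquad G_\alpha(\delta)=\varphi(\alpha)e^{\sigma^2z^2/2}.$$

**Lemma 4.1.** *If $|\delta|\le1/(2K)$, then*
$$|F_\alpha(\delta)-G_\alpha(\delta)|=O\big(|z|L(\alpha)+K\sigma^2|z|^3\big)\,e^{-4\rho(\alpha+\delta)^2}.$$

*Proof.* We have $F_\alpha(\delta)=\prod_ia_i$ and $G_\alpha(\delta)=\prod_ib_i$, where
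$$a_i=\mathbf E[e(\alpha X_i)e^{z(X_i-\mu_i)}],\qquad b_i=\varphi_i(\alpha)e^{\sigma_i^2z^2/2}.$$
Let $g_i=\exp(2\lambda^2\sigma_i^2-4\rho_i(\alpha+\delta)^2)$, so $g_i\ge e^{-1/2}$. Lemma 2.3 gives $|a_i|\le g_i$. Since $\rho_i(\alpha+\delta)^2\le2\rho_i(\alpha)^2+2\sigma_i^2\delta^2$, it also gives
$$|b_i|\le\exp\big(\lambda^2\sigma_i^2/2-8\rho_i(\alpha)^2-2\pi^2\sigma_i^2\delta^2\big)\le g_i.$$
Replacing one factor at a time, we obtain
$$|F_\alpha(\delta)-G_\alpha(\delta)|\le e^{5/2-4\rho(\alpha+\delta)^2}\sum_i|a_i-b_i|.$$

Put $m_i=\mathbf Ee^{z(X_i-\mu_i)}$. Then
$$a_i-\varphi_i(\alpha)m_i=\tfrac12\,\mathbf E\Big[\big(e(\alpha X_i)-e(\alpha X_i')\big)\big(e^{z(X_i-\mu_i)}-e^{z(X_i'-\mu_i)}\big)\Big].$$
On the event $|X_i-X_i'|=d$, the two factors are $O(\|d\alpha\|)$ and $O(|z|d)$. So this difference is $O(|z|\sum_dw_{i,d}\,d\,\|d\alpha\|)$.

Since $|z|K\le4$, Taylor's theorem shows that both $m_i$ and $e^{\sigma_i^2z^2/2}$ equal $1+\sigma_i^2z^2/2+O(K\sigma_i^2|z|^3)$. Summing the two errors over $i$ completes the proof. $\square$

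### 4.2 The limit theorem

**Theorem 4.2.** *If $\sigma\ge3K^2$, then*
$$\mathbf E\,\sup_{x\in\mathbb Z}\;e^{|x-\mu|/\sigma}\,|P(x)-Q_{\mathbf c}(x)|=O(K^2/\sigma^2).$$

*Proof.* Fix $c\in[K]$ and $\lambda=\pm1/\sigma$, and let $f(\theta)=\mathbf E[e^{\lambda(S-\mu)}e(\theta S)]$. Then $f(\alpha+\delta)=e(\delta\mu)F_\alpha(\delta)$, and $|f|\le e^{2-4\rho^2}$ by Lemma 2.3. Fourier inversion gives
$$e^{\lambda(x-\mu)}P(x)=\int_{\mathbb T}f(\theta)e(-\theta x)\,d\theta,$$
$$e^{\lambda(x-\mu)}Q_c(x)=\sum_{\alpha\in\mathbb T_c}\int_{\mathbb R}e(\delta\mu)G_\alpha(\delta)\,e(-(\alpha+\delta)x)\,d\delta.$$
The arcs that form $\mathcal A_c$ have disjoint interiors. Hence, for all $x$,
$$e^{\lambda(x-\mu)}|P(x)-Q_c(x)|\le\int_{\mathbb T\setminus\mathcal A_c}e^{2-4\rho^2}+\sum_{\alpha\in\mathbb T_c}E_\alpha,\tag{6}$$
where
$$E_\alpha=\begin{cases}\int_{|\delta|\le1/(2K)}|F_\alpha-G_\alpha|+\int_{|\delta|>1/(2K)}|G_\alpha|&\text{if $\alpha$ is heavy,}\\[4pt]\int_{\mathbb R}|G_\alpha|&\text{otherwise.}\end{cases}$$
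Note that $|G_\alpha(\delta)|\le\exp(\frac12-8\rho(\alpha)^2-2\pi^2\sigma^2\delta^2)$. We claim that
$$E_\alpha=O\big(K+L(\alpha)e^{-\rho(\alpha)^2/2}\big)/\sigma^2.\tag{7}$$

*Heavy $\alpha$.* Let $|\delta|\le1/(2K)$. The terms with $d\alpha=0$ show that $\rho(\alpha+\delta)^2\ge\sigma^2\delta^2/2$. Together with $\rho(\alpha)\le\rho(\alpha+\delta)+\sigma|\delta|$, this gives
$$\rho(\alpha)^2+\sigma^2\delta^2\le8\rho(\alpha+\delta)^2.$$
Insert this and $|z|\le(1+2\pi\sigma|\delta|)/\sigma$ into Lemma 4.1 and integrate. The first integral in $E_\alpha$ is then $O(L(\alpha)+K)e^{-\rho(\alpha)^2/2}/\sigma^2$. The second is at most $\int_{\mathbb R}2K|\delta|\,|G_\alpha(\delta)|\,d\delta=O(K/\sigma^2)$.

*Other $\alpha\in\mathbb T_c$.* Whenever $d\alpha\ne0$ we have $\|d\alpha\|\ge1/c\ge d/K^2$. So $L(\alpha)\ge\sigma^2/(2K^2)\ge\sigma$. Since $E_\alpha=O(e^{-8\rho(\alpha)^2}/\sigma)$, (7) follows.

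By (7), the right side of (6) is at most a constant times
$$\int_{\mathbb T\setminus\mathcal A_c}e^{-4\rho^2}+\frac{K^2}{\sigma^2}+\frac1{\sigma^2}\sum_{\alpha\in\mathbb T_c}L(\alpha)e^{-\rho(\alpha)^2/2}.$$
By (3) and Corollary 3.2, this has expectation $O(K^2/\sigma^2)$ when $c=\mathbf c$. Adding the bounds for the two signs of $\lambda$ proves the theorem. $\square$

*Proof of Theorem 1.2.* The first assertion is trivial if $\sigma<3K^2$. Otherwise, since $\sum_xe^{-|x-\mu|/\sigma}=O(\sigma)$, Theorem 4.2 gives a $c$ with $\sum_x|P(x)-Q_c(x)|=O(K^2/\sigma)$. For $x=cj+y$ with $0\le y<c$,
$$\big|\Pr[cZ+Y=x]-Q_c(x)\big|=\Pr[Y=y]\,\Big|\int_{cj-c/2}^{cj+c/2}(\gamma(t)-\gamma(x))\,dt\Big|\le c\Pr[Y=y]\int_{cj-c}^{cj+c}|\gamma'|.$$
These errors sum to $2c\int_{\mathbb R}|\gamma'|=O(K/\sigma)$, which proves the first assertion.

If the resulting bound exceeds $\epsilon$, then $\sigma=O(k^2/\epsilon)$. The second assertion then follows from (4) with $t=\log(2/\epsilon)$. $\square$

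## 5 Learning in Kullback–Leibler Divergence

It suffices to reach divergence $O(\epsilon)$ for $\epsilon\le1/10$. Fix a large absolute constant $C$, and put
$$r=\big\lceil\sqrt{C\log(k/\epsilon)}\big\rceil,\qquad\eta=2^{-r^2}.$$
The algorithm locates $S$ roughly, lists some convex families, fits each family, and combines the fits.

Given integers $\nu$ and $s\ge1$, put $W=3sr+Kr^2$. Let $u$ be the distribution that, for each $j\ge0$, gives mass $1/(2s(j+1)(j+2))$ to each integer in $[\nu+js,\nu+(j+1)s)$ and in $[\nu-(j+1)s,\nu-js)$.

**Lemma 5.1.** *From $O(1)$ samples one can compute integers $\nu,s$ such that, with probability at least $0.99$,*
$$|\nu-\mu|\le s\quad\text{and}\quad\sigma+K\le s\le A(\sigma+K),$$
*where $A$ is an absolute integer constant. In that event, $\Pr[|S-\nu|>W]\le2\eta$, and $P(x)=O(K)\,u(x)$ for all $x$.*

*Proof.* We have $\mathbf E(S-\mu)^4\le3\sigma^4+K^2\sigma^2$. By Chebyshev's inequality, with probability $0.99$ the mean and standard deviation $\hat\sigma$ of a large constant-size sample are within $(\sigma+K)/2$ of $\mu$ and $\sigma$. The range of this sample lies between $\hat\sigma$ and $O(\hat\sigma)$. Let $\nu$ be the rounded sample mean, and let $s$ be twice the sum of the range and $K$.

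The tail bound is (4) with $t=r^2$. For the last claim, Fourier inversion and Lemma 2.3 with $\lambda=\pm1/(3s)$ give
$$P(x)=O\big(e^{-|x-\mu|/(3s)}\big)\int_{\mathbb T}e^{-4\rho^2}.$$
By (3) and Fact 2.2, the integral is $O(\min\{1,K/\sigma\})=O(K/s)$. $\square$

We condition on this event from now on. A *model* is a compact convex set $\mathcal C$ of distributions on an integer interval $J\supseteq[\nu-W,\nu+W]$, containing the uniform distribution on $J$. It is *good* if some $p^*\in\mathcal C$ satisfies $P\le(1+\epsilon)p^*$ on $J$.

### 5.1 The low-variance case.

If $s\le2AKr$, then $W=O(Kr^2)$. We use a single model, consisting of all distributions on $[\nu-W,\nu+W]$. It is good and has dimension $O(Kr^2)$. In this case we call the single points of the interval *cells*.

### 5.2 The high-variance case.

Now let $s>2AKr$. Then $s/(2A)\le\sigma\le s$ and $W\le4sr$. Put
$$\Delta=6Ar\lceil\log_2(2K)\rceil/s,\qquad\ell=\lceil\eta s/K\rceil.$$
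For $c\in[K]$, let $M$ be the least multiple of $c\ell$ exceeding $2W$, so that $M=O(sr)$. Let $J=[\nu-W,\nu-W+M)$.

Cut $J$ into blocks of $c\ell$ consecutive integers, and cut each block into its residue classes modulo $c$. Call the pieces *cells*. They have equal size, and there are $M/\ell=O(Kr/\eta)=\mathrm{poly}(k/\epsilon)$ of them.

Let $\Omega_c$ be the set of points of $\mathbb T_M$ within $\Delta$ of $\mathbb T_c$. Then
$$|\Omega_c|\le c(2\Delta M+1)=O(Kr^2\log k).$$
For $\theta\in\Omega_c$, define a function $\chi_\theta$ that is constant on cells as follows. Evaluate $e(-\theta x)$ at the first point of the cell, and round its real and imaginary parts to multiples of $\eta$ with error at most $\eta$. For every $x\in J$,
$$|\chi_\theta(x)-e(-\theta x)|\le2\eta+2\pi(\ell-1)c\Delta=O(\eta r\log k).\tag{8}$$
For $\Omega\subseteq\Omega_c$, let $\mathcal C(c,\Omega)$ be the set of distributions on $J$ in the real span of $1$ and the functions $\mathrm{Re}\,\chi_\theta$, $\mathrm{Im}\,\chi_\theta$ with $\theta\in\Omega$. This is a model of dimension at most $2|\Omega|$.

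**Lemma 5.2.** *If $B(r)\cap\mathbb T_M\subseteq\Omega\subseteq\Omega_c$, then $\mathcal C(c,\Omega)$ is good.*

*Proof.* For $x\in J$ put
$$P_M(x)=\Pr[S\equiv x\bmod M]=\frac1M\sum_{\theta\in\mathbb T_M}\varphi(\theta)e(-\theta x),\qquad g(x)=\frac1M\,\mathrm{Re}\sum_{\theta\in\Omega}\varphi(\theta)\chi_\theta(x).$$
Outside $B(r)$ we have $|\varphi|\le e^{-8\rho^2}\le\eta e^{-4\rho^2}$. By (3) and Fact 2.2, $\sum_{\theta\in\mathbb T_M}e^{-4\rho(\theta)^2}=O(Kr)$. Together with (8), this gives
$$M|P_M(x)-g(x)|=O(\eta Kr^3\log^2k),$$
which is at most $\epsilon/2$ when $C$ is large.

So $g+\epsilon/(2M)$ lies between $P_M$ and $P_M+\epsilon/M$. It belongs to the span, dominates $P$ on $J$, and has total mass in $[1,1+\epsilon]$. Normalizing it gives $p^*$. $\square$

**The short list** consists of the $K$ models $\mathcal C(c,\Omega_c)$. Each has dimension $O(Kr^2\log k)$, and one is good by Lemmas 3.3 and 5.2.

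**The long list** also guesses the weights. Consider the $2^{O(K)}$ vectors $a\in\mathbb Z_{\ge0}^K$ with $K\le\sum_da_d\le8A^2K$. For each, let $\rho^a$ be defined like $\rho$ from the weights $w_d^a=a_ds^2/(8A^2Kd^2)$, and put
$$\Omega_{c,a}=\{\theta\in\Omega_c:\rho^a(\theta)\le r\}.$$
The list consists of all the models $\mathcal C(c,\Omega_{c,a})$. Since $\sum_dw^a_dd^2\ge s^2/(8A^2)$, Fact 2.2 shows that each has dimension $O(Kr^2)$.

The vector $a_d=\lfloor8A^2Kw_dd^2/s^2\rfloor$ is among those considered, because $s/(2A)\le\sigma\le s$. It satisfies $\rho^a\le\rho$. With $c$ from Lemma 3.3, it gives a good model by Lemma 5.2.

### 5.3 Fitting and combining hypotheses

We use the progressive mixture rule [Bar87, Cat04]. Let $\varpi$ be a prior on distributions, and let $y_1,\dots,y_N$ be independent draws from $R$. Let $G_j$ be the posterior mean after $j$ draws. The rule outputs $G=\frac1N\sum_{j=0}^{N-1}G_j$. We have $\prod_jG_{j-1}(y_j)=\int\prod_jp(y_j)\,d\varpi(p)$, so convexity of the divergence gives
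$$\mathbf E\,\mathrm{KL}(R\|G)\le-\frac1N\,\mathbf E\log\int\prod_{j=1}^N\frac{p(y_j)}{R(y_j)}\,d\varpi(p).\tag{9}$$

The usual analysis of a uniform prior on a convex model loses a logarithm. We avoid the loss by combining two known devices: localization through a tempered posterior [Cat04, Zha06], and shrinking the model toward a fixed point [BK99]. See [CLM+26] for related recent work on estimating mixtures.

**Lemma 5.3.** *Let $\mathcal C$ be a model of dimension $D$ on $J$. Let $R$ be a distribution on $J$ with $R\le e^\kappa p^*$ for some $p^*\in\mathcal C$ and $\kappa\ge0$. Draw $x_1,\dots,x_N,y_1,\dots,y_N$ independently from $R$. Run the progressive mixture rule on the $y_j$ with the prior*
$$d\varpi(p)\propto\prod_i\sqrt{p(x_i)}\;dp,$$
*where $dp$ is $D$-dimensional volume on $\mathcal C$. Then $\mathbf E\,\mathrm{KL}(R\|G)\le2D/N+2\kappa$.*

*Proof.* Put $\Lambda_1(p)=\prod_ip(x_i)/R(x_i)$ and $\Lambda_2(p)=\prod_jp(y_j)/R(y_j)$. Then
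$$\begin{aligned}N\,\mathbf E\,\mathrm{KL}(R\|G)&\le\mathbf E\log\int\sqrt{\Lambda_1}\,dp-\mathbf E\log\int\sqrt{\Lambda_1}\,\Lambda_2\,dp\\&\le\log\int e^{-Nh^2(R,p)/2}dp-\log\int e^{-3N\,\mathrm{KL}(R\|p)/2}dp.\end{aligned}$$
The first line is (9). The second applies Jensen's inequality to each term. It uses $\mathbf E\sqrt{\Lambda_1(p)}=(1-h^2(R,p)/2)^N$ and the convexity of $f\mapsto\log\int e^f$.

The map $p\mapsto p'=(5p^*+p)/6$ sends $\mathcal C$ into itself with Jacobian $6^{-D}$, and $p'\ge e^{-\kappa}(5R+p)/6$. Bounding the divergence by the $\chi^2$-distance gives
$$\mathrm{KL}(R\|p')\le\kappa+\frac16\sum_x\frac{(R(x)-p(x))^2}{5R(x)+p(x)}\le\kappa+\frac{h^2(R,p)}3.$$
So the last integral above is at least $6^{-D}e^{-3N\kappa/2}$ times the one before it. Since $\log6<2$, the lemma follows. $\square$

To compute $G$, we use the theorem of Dyer, Frieze and Kannan [DFK91]. It applies to a convex body given by a membership oracle, an inscribed ball and an enclosing ball. With probability $1-\delta$, it estimates the volume within a factor $1\pm\epsilon$. The time is polynomial in the dimension, the bit size of the balls, $1/\epsilon$ and $\log(1/\delta)$.

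In terms of cell masses, each of our models is a rational polytope of description size $\mathrm{poly}(k/\epsilon)$, with the uniform distribution in its relative interior. The mass that $G_j$ gives to a cell $I$ is proportional to
$$\int_{\mathcal C}p(I)\prod_{i\le N}\sqrt{p(\mathrm{cell}(x_i))}\;\prod_{i\le j}p(\mathrm{cell}(y_i))\,dp.$$
Each factor is concave in $p$. Add one coordinate per factor, ranging between $0$ and that factor. The integral then becomes the volume of a convex body.

In rational affine coordinates on $\mathcal C$, this body has an exact membership test. It also has inscribed and enclosing balls of polynomial bit size, centered above the uniform distribution. Estimating these volumes and normalizing gives a distribution $\widetilde G\ge(1-2\epsilon)G$, with probability $0.99$ and in time $\mathrm{poly}(N,k/\epsilon)$.

### 5.4 Proof of Theorem 1.1

In the low-variance case, use the single model of Section 5.1. Otherwise, use the short list for part (1) and the long list for part (2). Let $t$ be the number of models, let $D$ be the stated bound on their dimensions, and set $N=\lceil(D+\log t)/\epsilon\rceil$. The algorithm has two further steps.

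1. Draw $2N$ samples. For each model, compute $\widetilde G$ as above, taking it to be uniform if some sample lies outside $J$. Form the candidate $H'=(1-\epsilon)\widetilde G+\epsilon u$.
2. Run the progressive mixture rule on $N$ fresh samples, with the uniform prior on the $t$ candidates. Output the result $H$.

Consider a good model, and let $R$ be $P$ conditioned on its interval $J$. Then $R\le e^{2\epsilon}p^*$. With probability at least $1-4N\eta\ge0.99$, the first $2N$ samples lie in $J$. Conditioned on this, they are independent draws from $R$.

By Lemma 5.3, Markov's inequality and the guarantee on $\widetilde G$, we then have $\mathrm{KL}(R\|\widetilde G)=O(\epsilon)$ with probability at least $0.98$. Splitting the divergence at $J$ and using Lemma 5.1, this model's candidate satisfies
$$\mathrm{KL}(P\|H')\le\mathrm{KL}(R\|\widetilde G)+\log\frac1{1-\epsilon}+O\big(\eta\log(k/\epsilon)\big)=O(\epsilon).$$
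Given the candidates, (9) yields $\mathbf E\,\mathrm{KL}(P\|H)\le\mathrm{KL}(P\|H')+(\log t)/N=O(\epsilon)$. One more use of Markov's inequality gives $\mathrm{KL}(P\|H)=O(\epsilon)$ with overall probability at least $9/10$.

The algorithm uses $3N+O(1)$ samples, which gives both stated bounds. The mixture weights are computed exactly from rationals occupying $\mathrm{poly}(k/\epsilon)$ words each. So the running time, and the time to evaluate $H$ at a point, are $\mathrm{poly}(t,k/\epsilon)$. $\square$

## A Proofs of the Lower Bounds

### A.1 Proof of Proposition 1.3

Let $S=KU+(K-1)V$, with $U\sim\mathrm{Bin}(n,\frac12)$ and $V\sim\mathrm{Bin}(K^2,\frac12)$ independent. Choose $n$ so that $\sigma\in[\sigma_0,2\sigma_0]$. For $|\delta|\le1/\sigma$,
$$|\varphi(1/K+\delta)|=\cos^n(\pi K\delta)\;g\big(1/K-(K-1)\delta\big),\qquad\text{where }g(v)=\cos^{K^2}(\pi v).$$
Recall that $\cos x\ge e^{-x^2}$ for $|x|\le1$. Since $nK^2\le4\sigma^2$, the first factor is $\Omega(1)$. On $[\frac1{2K},\frac3{2K}]$ we have $g=\Omega(1)$ and $-g'(v)=\pi K^2\tan(\pi v)\,g(v)=\Omega(K)$. Hence, for an absolute constant $\kappa>0$,
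$$|\varphi(1/K)|\ge\kappa,\qquad|\varphi(1/K+1/\sigma)|-|\varphi(1/K-1/\sigma)|\ge\kappa K^2/\sigma.$$

Let $Z$ have parameters $m,\tau^2$. Let $\psi(\theta)=\varphi_Z(c\theta)\varphi_Y(\theta)$ be the characteristic function of $cZ+Y$. Everywhere, $|\varphi-\psi|\le2d_{\mathrm{TV}}(S,cZ+Y)$. There are three cases.

*Case $c=K$.* The function $|\varphi_Z(K\theta)|$ is symmetric about $1/K$, and $\varphi_Y$ is $2\pi K$-Lipschitz. So the values of $|\psi|$ at $1/K\pm1/\sigma$ differ by at most $4\pi K/\sigma$. The distance is therefore at least $(\kappa K^2-4\pi K)/(4\sigma)$, which suffices when $k_0$ is large.

*Case $c<K$ and $c\tau\ge\sigma/100$.* Comparing the normals before rounding gives $d_{\mathrm{TV}}(Z,Z+1)\le1/(2\tau)$. Hence $|1-e(c/K)|\,|\varphi_Z(c/K)|\le1/\tau$. Since $|1-e(c/K)|\ge4/K$, we get $|\psi(1/K)|\le25K^2/\sigma\le\kappa/2$ when $C_0$ is large. The distance is $\Omega(1)$.

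*Case $c\tau<\sigma/100$.* Here $\mathbf E|cZ+Y-cm|\le c\tau+2K\le\sigma/50$, so $|\psi(1/\sigma)|\ge1-2\pi/50$. But $|\varphi(1/\sigma)|\le e^{-8}$, by (1) and Lemma 2.3. The distance is again $\Omega(1)$. $\square$

### A.2 Proof of Proposition 1.4

We follow the strategy of [DKS16]: find a neighborhood consisting entirely of $k$-SIIRVs, then apply Assouad's method [Ass83].

**Lemma A.1.** *There is an absolute constant $C_1$ with the following property. Let $n,K\ge1$ and $b=e^{-C_1n}/K$. There is a distribution $P$ on $\{0,\dots,nK\}$ with $P(x)\ge b$ for $0\le x<nK$, such that $P+E$ is the law of a $k$-SIIRV whenever $E$ is supported on $\{0,\dots,nK-1\}$, sums to zero, and satisfies $|E|\le b$.*

*Proof.* Identify sequences with polynomials in $z$. Let $\|\cdot\|_\infty$ denote the largest absolute coefficient of a polynomial or a tuple of polynomials. Put $A_i=z^K+i/n$. For a tuple $f=(f_1,\dots,f_n)$ of real polynomials of degree below $K$, write
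$$\Phi(f)=\prod_i(A_i+f_i)=\Phi(0)+Tf+\Psi(f),\qquad Tf=\sum_if_i\prod_{j\ne i}A_j.$$
Both $Tf$ and $\Psi(f)$ have degree below $nK$.

Let $E=\sum_{y<K}z^yE_y(z^K)$ with $\deg E_y<n$. By Lagrange interpolation, $Tf=E$ has a unique solution. In it, the coefficient of $z^y$ in $f_i$ is
$$E_y(-i/n)\Big/\prod_{j\ne i}\frac{j-i}n.$$
In absolute value, the numerator is at most $n\|E\|_\infty$ and the denominator is $(i-1)!\,(n-i)!/n^{n-1}\ge(2e)^{-n}$. So $T^{-1}$ has norm at most $12^n$.

Let $\beta=96^{-n}/4$, and let $f^\circ$ have all coefficients equal to $\beta/K$. On the ball $\|f-f^\circ\|_\infty\le\beta/K$, each $f_i$ has nonnegative coefficients with sum at most $2\beta$. The remainder $\Psi$ has at most $2^n$ terms, each containing at least two of the $f_i$. Change one factor at a time and use $\|gg'\|_\infty\le\|g\|_\infty\|g'\|_1$. This shows that $\Psi$ is Lipschitz on the ball with constant $2^n\cdot n\cdot2\beta\cdot2^n\le2\beta8^n$. Hence $T^{-1}\Psi$ is $\frac12$-Lipschitz there.

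If $\|E\|_\infty\le\beta/(2\cdot12^nK)$, the map $f\mapsto f^\circ+T^{-1}(E-\Psi(f)+\Psi(f^\circ))$ is therefore a contraction of the ball into itself. Its fixed point satisfies $\Phi(f)=\Phi(f^\circ)+E$.

Let $P$ be $\Phi(f^\circ)$ divided by its coefficient sum, which is at most $3^n$. For large $C_1$ and $|E|\le b$, we conclude that $P+E$ is a product of $n$ polynomials of degree $K$ with nonnegative coefficients. Taking $E=-bz^x$ gives $P(x)\ge b$. If $E$ sums to zero, normalizing the factors exhibits $P+E$ as a $k$-SIIRV. $\square$

Now suppose a learner uses $N_0$ samples. Give it $N=\max\{N_0,\lceil K/\epsilon\rceil\}$ samples, and apply Lemma A.1 with $n=\lfloor\log(1/\epsilon)/(2C_1)\rfloor\ge4$.

At most $K$ points have $P(x)>1/K$. So among the other points of $\{0,\dots,nK-1\}$ we can form $m\ge nK/4$ disjoint pairs $(x_j,x_j')$. Put
$$t_j=\tfrac1{10}\sqrt{\min\{P(x_j),P(x_j')\}/N}.$$
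Then $t_j\le\sqrt\epsilon/K\le b$. Hence, for every $\omega\in\{\pm1\}^m$,
$$P_\omega=P+\sum_j\omega_jt_j(\mathbf 1_{x_j}-\mathbf 1_{x_j'})$$
is the law of a $k$-SIIRV.

For $0\le t\le p$ we have $t^2/p\le(\sqrt{p+t}-\sqrt{p-t})^2\le2t^2/p$. So each coordinate in which $\omega$ and $\omega'$ differ adds between $1/(100N)$ and $4/(100N)$ to $h^2(P_\omega,P_{\omega'})$. In particular, flipping one coordinate changes the law of $N$ samples by at most $0.2$ in total variation. For uniform $\omega$, any estimate of $\omega$ therefore has at least $0.4m$ errors in expectation.

Estimate $\omega$ by the $\hat\omega$ that minimizes $h(P_{\hat\omega},H)$. When the learner succeeds, $h^2(P_\omega,P_{\hat\omega})\le4\epsilon$, so there are at most $400\epsilon N$ errors. Thus $0.4m\le400\epsilon N+0.1m$, and $N=\Omega(nK/\epsilon)$. For small $\epsilon$ this exceeds $\lceil K/\epsilon\rceil$, so $N_0=N$. The claim for divergence follows from $h^2\le\mathrm{KL}$. $\square$

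## B Proofs of the Basic Estimates

*Proof of Fact 2.2.* Cut $\mathbb T$ into $2K$ arcs of length $1/(2K)$. By (2), the part of $B(r)$ in each arc lies in a subarc of length at most $2r/\sigma$. Both bounds follow. $\square$

*Proof of Lemma 2.3.* Let $m=\mathbf Ee^{\lambda(X_i-\mu_i)}$. Then
$$\big|\mathbf E[e^{\lambda(X_i-\mu_i)}e(\theta X_i)]\big|^2=m^2-\mathbf E\Big[e^{\lambda(X_i+X_i'-2\mu_i)}\cdot2\sin^2\big(\pi\theta(X_i-X_i')\big)\Big].$$
Since $|\sin\pi x|\ge2\|x\|$, we have $\mathbf E[2\sin^2(\pi\theta(X_i-X_i'))]\ge16\rho_i(\theta)^2$. For $\lambda=0$ this gives $|\varphi_i|^2\le1-16\rho_i^2\le e^{-16\rho_i^2}$.

For $|\lambda|\le1/(3K)$, the exponential weight is at least $e^{-2/3}>1/2$. Also $m\le1+\lambda^2\sigma_i^2$, because $e^x\le1+x+x^2$ for $|x|\le1$. So the squared modulus is at most
$$1+3\lambda^2\sigma_i^2-8\rho_i^2\le\exp(4\lambda^2\sigma_i^2-8\rho_i^2).\qquad\square$$
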